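# Maximum Likelihood and Largest Realizations for Functions of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A finite valued stationary process $\{Y_t\}$ that is a probabilistic function of a finite Markov chain has many realizations. The *size* of a realization is its number of hidden states, and the smallest size is the *order* $n$. Finesso and Baras [1] proposed to determine $n$ by maximum likelihood with no penalty. One fixes $\delta>0$, computes the largest log-likelihood $L_{k,T}$ of $Y_1,\dots,Y_T$ over models of size $k$ whose transition and emission probabilities are all at least $\delta$, and takes

$$(1.1)\qquad \hat k_T\in\arg\max_k L_{k,T}.$$

They suggest $\delta=1/K$ with $K$ large, and their theorem 3.7 asserts strong consistency. The assertion does not hold in general. It rests on compactness of a parameter set that is defined in part by open conditions (see remark 2.3).

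The usual picture of overfitting does not apply to (1.1) either, because *the classes are not nested*. A chain with $k$ states and transition probabilities at least $\delta$ regenerates with probability $k\delta$ at each step, so a larger model is forced to forget faster. We therefore ask what (1.1) does estimate.

Under the hypotheses of [1], with $n\ge2$, the answer is as follows.

* Outside a sequence of exceptional values of $\delta$, $\limsup_T\hat k_T$ is almost surely the size of the **largest** realization with entries at least $\delta$. The estimator is consistent exactly when this size equals $n$ (theorem 5.2).
* For all small $\delta$, almost surely, **every** size from $2n$ to $(\alpha-o(1))/\delta$ is selected infinitely often. The true order, and every size above $\alpha/\delta$, is selected only finitely often (theorem 5.5).
* The constant $\alpha$ is the best one-step regeneration probability over all realizations. It lies between the Doeblin coefficient and the spectral gap of the minimal chain. It tends to the former as the observation noise vanishes, and to the latter as the signal vanishes (theorem 2.7).

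For example, take two states with switching probabilities $0.2$ and $0.3$, distinct emission laws with entries above $0.001$, and $K=1000$. Then each of $4,5,\dots,498$ is selected infinitely often, and $2$ is eventually never selected.

Work after [1] turned to penalties growing with $T$, for which consistency holds [2], [3]. Without a lower bound on the transitions, the likelihood ratio statistic can diverge [4]. For nested regular models, overfitting under bounded penalties is classical [5], and it has been proved for nested identifiable families of hidden Markov models [6], [7]. Pathwise results for nested singular models with independent data are given in [8]. Our classes are neither nested nor identifiable, and we know of no earlier determination of the sizes selected. The main new tool is theorem 3.1: after an arbitrarily small change that preserves the law, all redundant states of any realization can be made visible *at first order* by a single perturbation.

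Section 2 describes the models and the constant $\alpha$. Section 3 contains the perturbation theorem, section 4 the likelihood estimates, and section 5 the results on (1.1).

The alphabet is $\{1,\dots,r\}$. Matrices act on row vectors unless stated otherwise, $e$ is a column of ones, and $e^\perp:=\{x;\ xe=0\}$. The constants $c,C>0$ may change from line to line and may depend on $\delta$, but never on $T$.

## 2. The class of models

**Definition 2.1** A *model* of size $k$ is a pair $\theta=(A,B)$ of stochastic matrices, $k\times k$ and $k\times r$, with positive entries. Let $\pi$ be the invariant law of $A$ and $B_y:=\operatorname{diag}\{b_{1y},\dots,b_{ky}\}$. For a nonempty word $w=y_1\dots y_t$ put

$$x(w):=\pi B_{y_1}AB_{y_2}\cdots AB_{y_t},\qquad f(w):=B_{y_1}AB_{y_2}\cdots AB_{y_t}e,$$

and $p_\theta(w):=x(w)e=\pi f(w)$.

We extend $x$, $f$ and $p_\theta$ linearly to formal combinations of nonempty words, and write $\ast$ for the sum of all letters. Then

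$$(2.1)\qquad p_\theta(u\ast^tv)=x(u)A^{t+1}f(v)\quad(t\ge0),\qquad p_\theta(uyv)=x(u)AB_yAf(v).$$

**Assumption 2.2** The observed process has law $p=p_{\theta_0}$, where $\theta_0=(A^0,B^0)$ has size $n\ge2$ and:

i) all entries of $\theta_0$ are at least $\delta$;

ii) $A^0$ is invertible;

iii) for some letter $\bar y$ the diagonal entries of $B^0_{\bar y}$ are distinct.

This assumption is in force throughout. It implies $n\delta<1$ and $r\delta<1$. A *realization* is any model with $p_\theta=p$. For $1\le k<1/\delta$, let $\Theta_k$ be the compact set of models of size $k$ with entries at least $\delta$, and let $\Theta$ be the disjoint union of these sets. Put

$$\ell_T(\theta):=\log p_\theta(Y_1\dots Y_T),\qquad L_{k,T}:=\max_{\Theta_k}\ell_T .$$

Ties in (1.1) are broken by any measurable rule.

**Remark 2.3** In [1] the competing models must also satisfy ii) and iii). Such models are dense in $\Theta_k$, so the suprema and the estimator are unchanged. They do not form a compact set for $k\ge2$, and this is where corollary 3.4 of [1] fails.

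The next lemma is standard realization theory; compare [1, theorem 2.9] and [9].

**Lemma 2.4** The Hankel matrix $[p(uv)]$ has rank $n$. Every realization $(A,B)$ has size at least $n$, and every eigenvalue of $A^0$ is an eigenvalue of $A$. Realizations of size $n$ are permutations of $\theta_0$.

*Proof.* For $\theta_0$, the span of the $x(u)$ contains the invariant law and is invariant under each $A^0B^0_y$, hence under their sum $A^0$. By ii) it is invariant under $B^0_{\bar y}$, so by Vandermonde's determinant it is the whole space. The same holds for the $f(v)$. Now (2.1) gives the rank and the bound on the size.

Choose $u_i,v_i$ $(i\le n)$ so that, for $\theta_0$, the rows $x(u_i)$ and the columns $f(v_i)$ form invertible matrices $\mathbf X_0,\mathbf F_0$. Let $\mathbf X,\mathbf F$ be the corresponding matrices for $(A,B)$, and let $\chi$ be the characteristic polynomial of $A$. By (2.1), $\mathbf X_0A^0\chi(A^0)\mathbf F_0=\mathbf XA\chi(A)\mathbf F=0$. Hence $\chi(A^0)=0$.

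If the size is $n$, then $\mathbf X,A,\mathbf F$ are invertible. With $G:=\mathbf F_0\mathbf F^{-1}$, (2.1) gives $\mathbf XA=\mathbf X_0A^0G$ and $B_yA=G^{-1}B^0_yA^0G$. Summing over $y$ gives $A=G^{-1}A^0G$, and then $B_y=G^{-1}B_y^0G$. By iii), $G$ is a monomial matrix. Finally $\mathbf XAe=\mathbf X_0A^0e$ gives $Ge=e$, so $G$ is a permutation matrix. ∎

For a stochastic matrix $A$, let $\mu$ be the row vector of column minima, $\mu_j:=\min_ia_{ij}$. The *Doeblin coefficient* is $\tau(A):=\mu e$. Let $\rho(A)$ be the spectral radius of $A$ on $e^\perp$. On $e^\perp$ the matrix $A$ agrees with $A-e\mu$, which is nonnegative with row sums $1-\tau(A)$. Therefore

$$(2.2)\qquad \rho(A)\le1-\tau(A),\qquad\text{and}\qquad\tau(A)\ge k\delta\ \text{ on }\Theta_k .$$

**Definition 2.5** Put

$$\alpha:=\sup\{\tau(A);\ (A,B)\text{ is a realization, of any size}\},$$

$$S(\delta):=\{k;\ \Theta_k\text{ contains a realization}\},\qquad N(\delta):=\max S(\delta).$$

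For $k\ge n$, let $\delta_k$ be the supremum of the smallest entry over realizations of size $k$. We call $\delta$ *critical* if $\delta=\delta_k$ for some $k$.

The constant $\alpha$ depends only on $p$. Since $\delta_k\le1/k$, critical values accumulate only at $0$. If $\delta$ is not critical, each $k\in S(\delta)$ is the size of a realization with all entries greater than $\delta$.

To bound $\alpha$ from below we use the invariant cone method of [10], [11], keeping track of the part common to all rows.

**Lemma 2.6** Let $x_1,\dots,x_m\in\mathbb R^n$ satisfy $x_ie=1$ and generate a cone $\mathcal K$. Suppose there are interior points $z_y$ of $\mathcal K$ with $x_iA^0B^0_y-z_y\in\mathcal K$ for all $i,y$. Then $\alpha\ge\sum_yz_ye$.

*Proof.* Let $\mathbf X$ have rows $x_i$. Being interior, $z_y=\nu_y\mathbf X$ for some strictly positive $\nu_y$, and $\nu_ye=z_ye$. Hence $\mathbf XA^0B^0_y=M_y\mathbf X$ with $M_y\ge e\nu_y$. Since $\mathbf Xe=e$, the matrix $M:=\sum_yM_y$ is stochastic. If $\pi'$ is its invariant law, then $\pi'\mathbf X$ is that of $A^0$. It follows that $p(y_1\dots y_t)=\pi'M_{y_1}\cdots M_{y_t}e$.

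For small $\eta>0$ the matrices $\tilde M_a:=(M_a-\eta M)/(1-r\eta)$ are positive. Take as states the pairs $(j,a)$, with $j\le m$ and $a$ a letter. Move from $(i,a')$ to $(j,a)$ with probability $\tilde M_a(i,j)$, and there emit $y$ with probability $\eta+(1-r\eta)1\{y=a\}$. The probability of passing from first coordinate $i$ to first coordinate $j$ and emitting $y$ is $M_y(i,j)$, so this is a realization. As $\eta\to0$ its Doeblin coefficient tends to $\sum_{j,a}\min_iM_a(i,j)\ge\sum_a\nu_ae$. ∎

**Theorem 2.7** Let $\mu$ be the vector of column minima of $A^0$.

i) $\tau(A^0)\le\alpha\le1-\rho(A^0)$, with equality throughout if $n=2$.

ii) If $A^0-e\mu$ is primitive, then $\alpha>\tau(A^0)$.

iii) Fix $A^0$, and let the positive matrix $B^0$ vary subject to assumption 2.2 iii). If $B^0\to eb$ for a positive probability vector $b$, then $\alpha\to1-\rho(A^0)$. If $r=n$ and $B^0\to I$, then $\alpha\to\tau(A^0)$.

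*Proof.* i) Use lemma 2.4 and (2.2). For $n=2$ both bounds equal $1-|a^0_{11}-a^0_{21}|$.

ii) Let $(A^0-e\mu)^m$ be positive. Put $Q_y:=(A^0-(1+\eta)e\mu)B^0_y$, and let $Q_w$ be the product along the word $w$, with $Q_\emptyset=I$. At $\eta=0$ we have $Q_w>0$ for $|w|=m$ and $Q_we>0$ for $|w|<m$. These finitely many inequalities persist for some $\eta>0$. Let the $x_i$ be the normalized rows of the $Q_w$ with $|w|<m$. Their cone contains the orthant and is invariant under each $Q_y$. Lemma 2.6 with $z_y=(1+\eta)\mu B_y^0$ gives $\alpha\ge(1+\eta)\tau(A^0)$.

iii) Take $a>0$ and $\rho'$ with $\rho(A^0)<\rho'<1-a$. For $m$ large, the norm $\|v\|:=\max_{0\le t<m}|v(A^0)^t|_\infty/\rho'^{\,t}$ on $e^\perp$ satisfies $\|vA^0\|\le\rho'\|v\|$. Its unit ball is a polytope, with vertices $v_i$. Put $x_i:=\pi+v_i$ and $z_y:=ab_y\pi$, where $\pi$ is the invariant law of $A^0$. As $B^0\to eb$,

$$x_iA^0B^0_y-z_y\to b_y\big((1-a)\pi+v_iA^0\big).$$

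The limit is interior to the cone because $\|v_iA^0\|<1-a$. So $\alpha\ge a$ for $B^0$ near $eb$, which proves the first claim.

Every realization $(A,B)$ satisfies $P[Y_2=y|Y_1=y']\ge\sum_j(\min_ia_{ij})b_{jy}$. Hence $\alpha\le\sum_y\min_{y'}P[Y_2=y|Y_1=y']$, and this sum tends to $\tau(A^0)$ as $B^0\to I$. ∎

For instance, let $n=r=3$ and let $A^0$ have $0.1$ on the diagonal and $0.45$ elsewhere. Then $\alpha$ is close to $0.3$ for clean observations and close to $0.65$ for very noisy ones.

**Definition 2.8** A realization of size $k$ is *slow* if its entries are all greater than $\delta$ and $\rho(A)>1-(k+1)\delta$.

By (2.2), a slow realization has an eigenvalue that no larger model in $\Theta$ can have.

**Lemma 2.9** Let $(A,B)$ be a realization of size $m$ with all $a_{ij}>2\delta$ and all $b_{jy}>\delta$. Then there is a slow realization of each size $k$ with $2m\le k\le\tau(A)/\delta-m$.

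*Proof.* The largest integer strictly below $\mu_j/\delta$ is at least $2$ and at least $\mu_j/\delta-1$. So there are integers $k_j\ge2$ with $k_j\delta<\mu_j$ and $\sum_jk_j=k$. Choose $\delta'>\delta$ with $k_j\delta'\le\mu_j$ for all $j$ and $k\delta'<(k+1)\delta$.

Replace state $j$ by $k_j$ copies with the same emission law. Colour one copy red and the others blue. From a copy of $i$, move with probability $\delta'$ to each copy of $j$ of the opposite colour, and divide the rest of $a_{ij}$ equally among the copies of $j$ of the same colour. All transition probabilities are at least $\delta'$. The original label is a Markov chain with matrix $A$, so the law of the output is unchanged. The colour is a two-state Markov chain whose switching probabilities add up to $k\delta'$. Thus $1-k\delta'$ is an eigenvalue. ∎

**Theorem 2.10** Always $N(\delta)\le\alpha/\delta$. Given $\varepsilon>0$, for all small $\delta$ there is a slow realization of every size in $[2n,(\alpha-\varepsilon)/\delta]$. In particular $\delta N(\delta)\to\alpha$ as $\delta\to0$.

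*Proof.* The upper bound follows from (2.2). Fix a realization, of size $m$ say, with $\tau(A)>\alpha-\varepsilon$. For small $\delta$, lemma 2.9 applied to it covers $[2m,(\alpha-\varepsilon)/\delta]$, and applied to $\theta_0$ covers $[2n,2m]$. ∎

## 3. Perturbation of nonminimal realizations

Generic models of size $k$ have Hankel rank $k$, but this is not enough for our purpose. Near $p$, the laws of size $k$ might be tangent to those of smaller size. The main result of this section excludes that possibility. Its proof uses the reachable and unobservable subspaces of linear system theory.

**Theorem 3.1** Let $(A_*,B)$ be a realization of size $k$. Arbitrarily near $A_*$ there is a matrix $A$ such that $(A,B)$ is a realization with the following property. There are a matrix $D$ with $De=0$ and combinations of words $u_i,v_i$ $(i\le k)$ such that, for $\theta_s:=(A+sD,B)$ and all small $s>0$, the smallest singular value of

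$$H_s:=[p_{\theta_s}(u_iv_j)]_{i,j\le k}$$

is at least $cs$.

*Proof.* Let $V=\mathbb R^k$ and let $\pi$ be the invariant law of $A_*$. The rows of $B$ are not all equal, since $p$ has Hankel rank $n\ge2$. Fix an open neighbourhood of $A_*$. Let $\mathcal A$ consist of the matrices $A$ in it for which $\pi A=\pi$ and $(A,B)$ is a realization. For $A\in\mathcal A$ put

$$R:=\operatorname{span}\{x(u)\},\qquad W:=\{x\in V;\ xf(v)=0\text{ for all }v\}.$$

Both subspaces are $A$-invariant. Moreover $\pi\in R$ and $W\subset e^\perp$.

Consider the three integers $\dim R$, $\operatorname{codim}W$, and the number of distinct nonzero complex eigenvalues of $A$. Each is lower semicontinuous in $A$. Fix $A\in\mathcal A$ maximizing their sum. Then each of them is constant on $\mathcal A$ near $A$. In particular $W$ varies continuously there, since its annihilator is spanned by a fixed finite list of the $f(v)$.

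*Step 1: the eigenvalues of $A$ on $V/R$, and those on $W$, are nonzero simple eigenvalues of $A$.*

If $\Delta$ is small, $R\Delta=0$ and $\Delta e=0$, then passing to $A+\Delta$ changes no $x(u)$. So $A+\Delta\in\mathcal A$. Such $\Delta$ induce all small endomorphisms of $V/R$: take any lift $\Delta_0$ vanishing on $R$ and use $\Delta_0(I-e\pi)$. We can thus make the eigenvalues on $V/R$ distinct, nonzero and different from those on $R$, without changing the latter. Unless they were so already, this contradicts maximality.

If $\Delta$ is small, $\pi\Delta=0$ and the rows of $\Delta$ lie in $W$, then no $f(v)$ changes, and again $A+\Delta\in\mathcal A$. Since $\pi\notin W$, such $\Delta$ induce all small endomorphisms of $W$. They leave the map on $V/W$ unchanged, and the same argument applies.

*Step 2: $W\subset R$.*

Suppose $x\in W\setminus R$. Choose a column $h$ with $Rh=0$ and $xh=1$. Some $B_ye$ is not a multiple of $e$, so there is a row $g$ with $ge=0$ and $gB_ye\ne0$. Put $G_t:=I+thg$ and $A_t:=G_t^{-1}AG_t$. Then $A_te=e$ and $A_t$ agrees with $A$ on $R$, so $A_t\in\mathcal A$ for small $t$.

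Let $W_t$ be the subspace $W$ belonging to $A_t$. Then $W_tG_t^{-1}$ is $A$-invariant and tends to $W$ as $t\to0$. The characteristic polynomial of $A$ on $W_tG_t^{-1}$ is continuous in $t$ and divides that of $A$. So for small $t$ it equals the characteristic polynomial $\psi$ of $A$ on $W$. By step 1, $\ker\psi(A)=W$. Hence $W_t=WG_t$, which contains $x+tg$. Thus $xB_ye=0=(x+tg)B_ye$ for small $t\neq0$, a contradiction.

*Step 3: a dimension count.*

Let $\kappa:=\dim\ker A$. By step 1, $\ker A\subset R$. By steps 1 and 2, $W=WA\subset RA$. By (2.1) the Hankel rank $n$ equals $\dim RA-\dim(RA\cap W)$. Therefore

$$(3.1)\qquad k-n=\operatorname{codim}R+\kappa+\dim W .$$

*Step 4: the choice of $D$.*

Let $\mathcal D:=\{D;\ \pi D=0,\ De=0\}$. For $D\in\mathcal D$, write $x_s(u)$ and $f_s(v)$ for the vectors belonging to $\theta_s$, and $\dot x(u)$ for the derivative of $x_s(u)$ at $s=0$. This derivative is linear in $D$ and satisfies

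$$(3.2)\qquad \dot x(y)=0\ \text{ for each letter }y,\qquad x(u\ast)=x(u)A,\qquad\dot x(u\ast)=\dot x(u)A+x(u)D .$$

We claim that, for $D$ outside finitely many proper subspaces of $\mathcal D$,

$$(3.3)\qquad R+\{\dot x(u);\ x(u)=0\}=V .$$

By (3.2) the left side is an $A$-invariant subspace containing $R$. By step 1 there are only finitely many such subspaces. Let $U\ne V$ be one of them, and let $\mathcal D_U$ be the linear space of those $D$ for which the left side lies in $U$. We must show that $\mathcal D_U\ne\mathcal D$.

For $D\in\mathcal D_U$, the rule $x(u)\mapsto\dot x(u)\bmod U$ defines a linear map $\phi_D:R\to V/U$. By (3.2) it vanishes on the vectors $\pi B_y$. These span a space of dimension at least $2$, because the rows of $B$ are not all equal. Also by (3.2),

$$xD\equiv\phi_D(xA)-\phi_D(x)A\pmod U\qquad(x\in R).$$

So the maps $R\to V/U$ induced by matrices in $\mathcal D_U$ form a space of dimension at most $(\dim R-2)\operatorname{codim}U$. On the other hand, $\mathcal D$ induces every map $R\to V/U$ that vanishes on $\pi$: lift the map, extend it to $V$, and multiply on the right by $I-e\pi$. These maps form a space of dimension $(\dim R-1)\operatorname{codim}U$. The claim follows.

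When (3.3) holds, choose $\dim R$ combinations $u_i$ whose vectors $x(u_i)$ form a basis of $R$. Complete the list by combinations with $x(u_i)=0$ whose derivatives form a basis modulo $R$. The matrix $\mathbf X_s$ with rows $x_s(u_i)$ then has a determinant vanishing at $s=0$ to order exactly $\operatorname{codim}R$.

The transposed argument applies to the span of the $f(v)$, with $\pi$ and $e$ exchanged. Indeed, the quotient by this span is dual to $W$, so $A$ has distinct eigenvalues on it, and the $B_ye$ span a space of dimension at least $2$. For $D$ outside finitely many proper subspaces, we obtain a matrix $\mathbf F_s$ with columns $f_s(v_i)$ whose determinant vanishes to order exactly $\dim W$.

Finally, $\det(A+sD)$ vanishes to order at least $\kappa$. The coefficient of $s^\kappa$ is a nonzero polynomial on $\mathcal D$. To see this, note that $A$ preserves the decomposition $V=\mathbb R\pi\oplus e^\perp$ and that $D$ is an arbitrary endomorphism of $e^\perp$. We may therefore let $D$ map $\ker A$ onto a complement of $e^\perp A$ in $e^\perp$.

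Choose $D$ meeting all three requirements. By (3.1), the determinant of $H_s=\mathbf X_s(A+sD)\mathbf F_s$ vanishes to order exactly $k-n$. The singular values of $H_s$ are bounded, and the last $k-n$ are $O(s)$ because $\operatorname{rank}H_0\le n$. Their product is at least $cs^{k-n}$, so the smallest is at least $cs$. ∎

We now express this in terms of a distance between laws. For each pair of sizes, the differences $p_\theta(w)-p_{\theta'}(w)$ are polynomials in the entries of $(\pi,A,B,\pi',A',B')$. By Hilbert's basis theorem, those with $|w|\le q$ generate the ideal of all of them, for some $q$. Fix one $q$ that works for all pairs of sizes below $1/\delta$.

**Definition 3.2** For $\theta,\theta'\in\Theta$ put $d(\theta,\theta'):=\max_{|w|\le q}|p_\theta(w)-p_{\theta'}(w)|$.

By compactness, each word $w$ has a constant $C_w$ such that

$$(3.4)\qquad |p_\theta(w)-p_{\theta'}(w)|\le C_w\,d(\theta,\theta').$$

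In particular $d(\theta,\theta')=0$ only if the two laws are equal.

**Corollary 3.3** Suppose there is a realization of size $k$ with all entries greater than $\delta$. Let $J$ be the set of sizes below $k$ or, if this realization is slow, the set of all sizes other than $k$. Then for small $s>0$ there are $\theta_s\in\Theta_k$ such that

$$d(\theta_s,\theta_0)\le Cs,\qquad d(\theta_s,\theta')\ge cs\quad\text{for all }\theta'\in\Theta_j,\ j\in J .$$

*Proof.* Take $\theta_s=(A_s,B)$ from theorem 3.1, close enough to the given realization to preserve its strict inequalities. The first bound is clear. If $j<k$, the matrix $[p_{\theta'}(u_iv_l)]$ is singular. So its distance from $H_s$ is at least $cs$, and (3.4) gives the second bound.

Now let the realization be slow and let $j>k$. Let $\chi(z)=\sum_t\chi_tz^t$ be the characteristic polynomial of the transition matrix of $\theta'$. Its coefficients are bounded. By (2.1), the matrix $[\sum_t\chi_t\,p_\theta(u_i\ast^tv_l)]$ vanishes at $\theta=\theta'$, and at $\theta=\theta_s$ it equals $H_s\mathbf F_s^{-1}\chi(A_s)\mathbf F_s$. By (3.4) and theorem 3.1,

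$$(3.5)\qquad\|\mathbf F_s^{-1}\chi(A_s)\mathbf F_s\|\le C\,d(\theta_s,\theta')/s .$$

For some fixed $\eta>0$, the matrix $A_s$ has an eigenvalue $\lambda$ with $1-(k+1)\delta+\eta\le|\lambda|\le1-k\delta$. One root of $\chi$ is $1$, and by (2.2) the others have modulus at most $1-(k+1)\delta$. So the left side of (3.5) is at least $|\chi(\lambda)|\ge k\delta\,\eta^{j-1}$. ∎

## 4. Likelihood estimates

We need bounds that remain uniform at singular parameters. We obtain them from analyticity and finite generation of ideals, ideas used for independent data in [12]. Two published results are required. Write $p_\theta(y|w):=p_\theta(wy)/p_\theta(w)$, with $p_\theta(\emptyset):=1$.

**Lemma 4.1** ([13, section 4, proof of theorem 1.1], applied to the positive chain $(X_t,Y_t)$) Every model has a complex neighbourhood, among pairs of matrices with row sums one, to which all the functions $\log p_\theta(y|w)$ extend holomorphically. There are $C$ and $\gamma<1$ such that on this neighbourhood, for all $y,u,w$,

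$$|\log p_\theta(y|w)|\le C,\qquad|\log p_\theta(y|uw)-\log p_\theta(y|w)|\le C\gamma^{|w|}.$$

**Lemma 4.2** (Cartan's division with bounds [14, section II.D]) Let $g_1,\dots,g_m$ be holomorphic on an open neighbourhood $\Omega$ of a point $z$ in a finite dimensional complex space. There are a neighbourhood $\Omega_1\subset\Omega$ of $z$ and a constant $C$ with the following property. If $g$ is bounded and holomorphic on $\Omega$, and its germ at $z$ lies in the ideal generated by the $g_i$, then $g=\sum_ih_ig_i$ on $\Omega_1$ with $|h_i|\le C\sup_\Omega|g|$.

Put $I_T(\theta\|\theta'):=E_\theta[\ell_T(\theta)-\ell_T(\theta')]$.

**Lemma 4.3** The following hold uniformly for $\theta,\theta'\in\Theta$ and $T\ge2q$, with $d=d(\theta,\theta')$.

i) For all $y$ and $w$, each of $\log p_\theta(y|w)$ and $\log[p_\theta(yw)/p_\theta(w)]$ changes by at most $Cd$ when $\theta$ is replaced by $\theta'$.

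ii) $cTd^2\le I_T(\theta\|\theta')\le CTd^2$.

iii) For each $\theta_*\in\Theta$ and each $T$ there is a random variable $\zeta\ge0$, with $E_{\theta_*}\zeta\le C$, such that

$$\ell_T(\theta)-\ell_T(\theta_*)\le\zeta-cT\,d(\theta,\theta_*)^2\qquad\text{for all }\theta\in\Theta .$$

*Proof.* Let $\mathcal F$ be the linear span of the functions $\log p_\theta(w)-\log p_{\theta'}(w)$. Near any point of $\Theta\times\Theta$, each of these is a holomorphic multiple of $p_\theta(w)-p_{\theta'}(w)$. So every germ from $\mathcal F$ lies in the ideal generated by the differences with $|w|\le q$.

Around each point choose a polydisc $\Omega$, relatively compact in a product of neighbourhoods given by lemma 4.1. Apply lemma 4.2 and cover $\Theta\times\Theta$ by finitely many of the $\Omega_1$. This gives

$$(4.1)\qquad|g(\theta,\theta')|\le C\,\|g\|\,d(\theta,\theta')\qquad(g\in\mathcal F),$$

where $\|g\|$ is the supremum of $|g|$ over the corresponding polydiscs $\Omega$.

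i) The first function is bounded by lemma 4.1. The second equals

$$\log p_\theta(y)+\sum_t\big[\log p_\theta(w_t|yw_1\dots w_{t-1})-\log p_\theta(w_t|w_1\dots w_{t-1})\big],$$

which is bounded by a geometric series. Apply (4.1).

ii) All conditional probabilities are at least $\delta$. The upper bound follows from the chain rule, the bound of relative entropy by the $\chi^2$ divergence, and i).

For the lower bound, take a word $w$ attaining $d$, and let $F$ count its occurrences in $Y_1\dots Y_T$. Then $|E_\theta F-E_{\theta'}F|\ge Td/2$. Under $\theta'$ the hidden chain forgets its state at rate $1-\delta$. So the Doob martingale of $F$ for the filtration of $(X_t,Y_t)$ has increments bounded by $q+1/\delta$. Hence $\log E_{\theta'}\exp(a(F-E_{\theta'}F))\le CTa^2$ for real $a$. The variational inequality for relative entropy gives

$$I_T(\theta\|\theta')\ge\sup_a\big[a(E_\theta F-E_{\theta'}F)-CTa^2\big]\ge cTd^2 .$$

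iii) Put $Z_T(\theta):=\ell_T(\theta)-E_{\theta_*}\ell_T(\theta)$. For complex $\theta$, the function $\ell_T(\theta)$ is a sum of the $T$ bounded terms $\log p_\theta(Y_t|Y_1\dots Y_{t-1})$. Consider two terms $m$ steps apart, and truncate the conditioning in the later one to its last $\lfloor m/2\rfloor$ letters. By lemma 4.1 and mixing under $\theta_*$, their covariance has modulus at most $C(\gamma^{m/2}+(1-\delta)^{m/2})$. Thus $E_{\theta_*}|Z_T(\theta)|^2\le CT$ throughout the neighbourhoods of lemma 4.1, uniformly in $\theta_*$.

For each sample, $g(\theta,\theta'):=Z_T(\theta)-Z_T(\theta')$ belongs to $\mathcal F$. By the mean value inequality, $\|g\|^2$ is at most a constant times the integral of $|g|^2$ over slightly larger polydiscs. Hence $E_{\theta_*}\|g\|^2\le CT$. By (4.1) and ii), with $d=d(\theta,\theta_*)$,

$$\ell_T(\theta)-\ell_T(\theta_*)\le C\|g\|d-cTd^2\le C'\|g\|^2/T-\tfrac c2Td^2 .\qquad∎$$

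The following consequence is the usual consistency argument of [15].

**Lemma 4.4** Almost surely under $\theta_0$:

i) if $k\notin S(\delta)$, then $L_{k,T}\le\ell_T(\theta_0)-cT$ for all large $T$;

ii) if $k\in S(\delta)$, then any maximizers $\hat\theta_T$ of $\ell_T$ on $\Theta_k$ satisfy $d(\hat\theta_T,\theta_0)\to0$.

*Proof.* Take $\theta_*=\theta_0$. Truncating all conditionings to $m$ letters changes $\ell_T$ by at most $C(T\gamma^m+m)$, uniformly on $\Theta$. What remains is a combination, with bounded coefficients, of finitely many word counts. The ergodic theorem, followed by $m\to\infty$, gives $\sup_\Theta|Z_T|=o(T)$. Now use lemma 4.3 ii) and compactness. ∎

## 5. Order determination

Probabilities are under $\theta_0$ unless indicated otherwise.

**Lemma 5.1** Let $k$ and $J$ be as in corollary 3.3, and put $G_T:=L_{k,T}-\max_{j\in J}L_{j,T}$. Then $\liminf_TP[G_T\ge a]>0$ for every real $a$, and $\limsup_TG_T=\infty$ almost surely.

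*Proof.* Take $\theta_s$ from corollary 3.3, with $s=M/\sqrt T$ and $T$ large. Lemma 4.3 iii) with $\theta_*=\theta_s$ gives $G_T\ge cM^2-\zeta$. We can therefore fix $M$, independent of $T$, so that $P_{\theta_s}[G_T\ge a]\ge1/2$. By lemma 4.3 ii) and the data processing inequality,

$$CM^2\ge I_T(\theta_s\|\theta_0)\ge\tfrac12\log\frac1{P[G_T\ge a]}-\log2 .$$

This proves the first claim. It follows that $P[\limsup_TG_T\ge a]>0$ for every $a$.

It remains to show that $\limsup_TG_T$ is almost surely constant. If $J$ does not meet $S(\delta)$, then $G_T\to\infty$ by lemma 4.4 i). Otherwise that lemma lets us discard the sizes outside $S(\delta)$.

Let primes denote quantities computed from $Y_2\dots Y_T$. By lemma 4.3 i),

$$\big|[\ell_T(\theta)-\ell_T(\theta_0)]-[\ell_T'(\theta)-\ell_T'(\theta_0)]\big|\le C\,d(\theta,\theta_0).$$

Evaluate this at the maximizers of $\ell_T$ and of $\ell_T'$ on $\Theta_j$, for each $j\in S(\delta)$. By lemma 4.4 ii) we obtain $G_T-G_T'\to0$ almost surely. So $\limsup_TG_T$ is almost surely shift invariant, and ergodicity completes the proof. ∎

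**Theorem 5.2** Suppose that $\delta$ is not critical. Then

$$\limsup_{T\to\infty}\hat k_T=N(\delta)\quad\text{almost surely},\qquad\liminf_{T\to\infty}P[\hat k_T=N(\delta)]>0 .$$

Moreover the following are equivalent:

i) $\hat k_T\to n$ almost surely;

ii) $\hat k_T\to n$ in probability;

iii) no realization of size greater than $n$ has all its entries at least $\delta$.

*Proof.* By lemma 4.4, almost surely every size in $S(\delta)$ eventually beats every size outside it. There is a realization of size $N(\delta)$ with all entries greater than $\delta$. Lemma 5.1, with $J$ the set of smaller sizes, gives the two displayed statements. In particular ii) implies iii). If iii) holds, then $S(\delta)=\{n\}$ by lemma 2.4, and i) follows. Clearly i) implies ii). ∎

**Remark 5.3** The conclusion of [1] is correct on a nonempty open set of sources for each $\delta<\min(1/n,1/r)$. Indeed, if $\rho(A^0)>1-(n+1)\delta$, then $S(\delta)=\{n\}$ by lemma 2.4 and (2.2), and lemma 4.4 gives strong consistency. The condition holds when the off-diagonal entries of $A^0$ are close enough to $\delta$.

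For small $\delta$ the true order is not even a recurrent value of the estimator. The reason is deterministic. It is well known that splitting a state reproduces the likelihood (see for example [16]). We show that a suitable splitting strictly improves it.

**Lemma 5.4** Let $\theta\in\Theta_k$ have all $a_{ij}>2\delta$ and all $b_{jy}>\delta$. Let $w=y_1\dots y_T$, and suppose that $B_{y_t}$ is not a scalar matrix for some $t<T$. Then $p_{\theta'}(w)>p_\theta(w)$ for some $\theta'\in\Theta_{k+1}$.

*Proof.* Let $t_0$ be the first such index and put $\beta_i:=b_{iy_{t_0}}$. Label the states so that $\beta_1$ is largest. Choose a function $g$ on letters with $\sum_yb_{1y}g(y)=0$ and $g(y_T)=1$.

Replace state $1$ by two states $1^+$ and $1^-$, each keeping the transitions $a_{1j}$ for $j\ne1$. Enter $1^\pm$ with probability $a_{i1}(1\pm\eta)/2$ from $i\ne1$, and with probability $a_{11}(1\pm(\eta+\sigma\lambda))/2$ from $1^\sigma$, where $\sigma=\pm1$. In $1^\pm$ emit $y$ with probability $b_{1y}(1\pm sg(y))$. For small $\eta,\lambda,s$ this model $\theta'$ lies in $\Theta_{k+1}$, and at $s=0$ it has law $p_\theta$.

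In the two-sided stationary chain, let $X_t$ be the original label and $\xi_t$ the sign, with $\xi_t=0$ when $X_t\ne1$. Then $X$ is Markov with matrix $A$, and

$$E[\xi_t|X]=1\{X_t=1\}\big(\eta+\lambda E[\xi_{t-1}|X]\big)=\eta\sum_{m\ge0}\lambda^m1\{X_{t-m}=\dots=X_t=1\}.$$

Put $\omega_{t,m}:=P_\theta[X_{t-m}=\dots=X_t=1\,|\,Y_1\dots Y_T=w]$ and $F_m:=\sum_{t=1}^Tg(y_t)\,\omega_{t,m}$. Since $p_{\theta'}(w)=E\prod_tb_{X_ty_t}(1+s\xi_tg(y_t))$,

$$(5.1)\qquad\frac{\partial}{\partial s}\log p_{\theta'}(w)\Big|_{s=0}=\eta\sum_{m\ge0}\lambda^mF_m .$$

Take $m=T-t_0-1$. If $t<T$, then $t-m\le t_0$, so the letters observed before time $t-m$ carry no information on the states. The reversed chain stays in state $1$ with probability $a_{11}$. Hence $\omega_{t,m+1}=a_{11}\omega_{t,m}$. For $t=T$ we have instead

$$\frac{\omega_{T,m+1}}{\omega_{T,m}}=\frac{\pi_1\beta_1a_{11}}{\sum_i\pi_i\beta_ia_{i1}}>a_{11},$$

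because $\beta_i\le\beta_1$, with strict inequality for some $i$. Therefore $F_{m+1}-a_{11}F_m>0$, and the power series in (5.1) is not identically zero. Choose small $\eta$ and $\lambda$ making (5.1) nonzero, and then a small $s$ of the same sign as (5.1). ∎

**Theorem 5.5** Fix $\theta_0$ and $\varepsilon>0$. For all sufficiently small $\delta$, critical or not, the following hold almost surely.

i) $n<\hat k_T\le\alpha/\delta$ for all large $T$.

ii) Every integer $k$ with $2n\le k\le(\alpha-\varepsilon)/\delta$ is the unique maximizer in (1.1) for infinitely many $T$.

Each such $k$ also satisfies $\liminf_TP[\hat k_T=k]>0$. In particular, with $\delta=1/K$,

$$\lim_{K\to\infty}\ \frac1K\limsup_{T\to\infty}\hat k_T=\alpha\qquad\text{almost surely.}$$

*Proof.* i) By lemma 4.4, eventually $\hat k_T\in S(\delta)\subset[n,\alpha/\delta]$. Let $\delta$ be so small that all $a^0_{ij}>2\delta$ and all $b^0_{jy}>\delta$. By lemmas 4.4 and 2.4, every limit point of the maximizers on $\Theta_n$ is a permutation of $\theta_0$. The letter $\bar y$ almost surely occurs. So for all large $T$ these maximizers satisfy the hypotheses of lemma 5.4, and $L_{n+1,T}>L_{n,T}$.

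ii) By theorem 2.10 there is a slow realization of size $k$. Apply lemma 5.1 with $J$ the set of all other sizes. The same lemma gives the statement on probabilities. ∎

The example in the introduction follows from the same proof, using the explicit range of lemma 2.9 for $\theta_0$.

**Remark 5.6** The margins in lemma 5.1 are arbitrarily large, and the losses in lemma 4.4 i) are linear in $T$. So theorem 5.2, theorem 5.5 ii) and the bound $\alpha/\delta$ remain true if any penalty depending on $k$ alone, such as Akaike's, is subtracted in (1.1).

We have not determined which sizes strictly between $n$ and $2n$, or between $(\alpha-\varepsilon)/\delta$ and $N(\delta)$, recur. Nor do we have a closed formula for $\alpha$ when $n\ge3$.
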